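# Learning Joint Replenishment with Lost Sales: Optimal Regret without Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study reinforcement learning in a lost-sales inventory system with $d$ items, positive lead times and censored demand. The joint ordering cost may be any nondecreasing function of at most linear growth, which covers fixed costs, shared setups and truckload tariffs. Such a problem is not convex, and its optimal policy has no known simple form. We give an algorithm whose regret over $T$ periods against the *optimal policy* is $\tilde O(d(\sqrt T+L_{\max}))$, where $L_{\max}$ is the longest lead time, and we prove a lower bound that matches up to logarithmic factors. Demands are stationary, independent across items and periods, and have bounded means. Nothing else is assumed about them. To our knowledge, the result is new even for one item with a fixed cost.

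A lead time $L$ can amplify an error in the demand model by a factor of order $L$. We show that this amplification disappears in a variance-weighted sense, because optimal policies run out of stock frequently. This allows us to plan against a pessimistic demand model and to restore optimism through a bonus for holding stock.

## 1. Introduction

A seller stocks several items without knowing their demand distributions. In each period she places an order, receives earlier orders, and sells what she can. She wants to do nearly as well as a seller who knows the distributions, and four features stand in her way.

- **Setup costs:** The cost of an order is not convex in its size, and it couples the items.
- **Lead times:** The state includes all outstanding orders, so its dimension grows with the lead times.
- **Censoring:** Unmet demand is lost and never observed.
- **No resets:** Excess stock incurs holding cost until it is sold, which may never happen.

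### 1.1. Motivating Examples

**Example 1 (Store Replenishment).** A store pays for each truck dispatched from its distribution center, whichever products the truck carries. Customers who find an empty shelf leave no record.

**Example 2 (Overseas Procurement).** An importer pays a major setup cost for each purchase order and a minor one for each product on it. Deliveries take weeks, and the delay differs across products.

### 1.2. Different Scenarios of Inventory Learning

Earlier work treats lead times and setup costs separately. With lead times, it learns the best member of a simple policy class. With a setup cost, it assumes immediate delivery, so that an $(s,S)$ policy is optimal. Table 1 gives a comparison.

| | Setup costs | Lead time | Items | Benchmark | Regret, up to logarithms |
|---|---|---|---|---|---|
| Huh et al. (2009) | no | $L$ | 1 | base-stock | $T^{2/3}$ for fixed $L$ |
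| Zhang et al. (2020) | no | $L$ | 1 | base-stock | $e^{O(L)}\sqrt T$ |
| Agrawal and Jia (2022) | no | $L$ | 1 | base-stock | $(L+1)\sqrt T$ |
| Lyu et al. (2024) | no | $L$ | 1 | capped base-stock | $(L+1)\sqrt T$ |
| Chen et al. (2024) | no | $L$ | 1 | constant order; optimal if $L=\Omega(\log T)$ | $\sqrt T+L$ |
| Yuan et al. (2021) | yes | 0 | 1 | $(s,S)$ | $\sqrt T$ |
| **This paper** | **yes** | $\le L$ | $d$ | **optimal** | $d(\sqrt T+L)$ |

*Table 1. Learning from censored demand. The earlier results make further assumptions on the demand.*

When both features are present, none of these classes is known to be near-optimal. We ask whether the optimal policy can still be learned at rate $\sqrt T$, and whether the lead time must multiply this rate.

### 1.3. Summary of Main Contributions

- We propose the Pessimistic Demand with Stock Bonus (`PDSB`) algorithm and prove that its regret against the optimal policy is $\tilde O(d(\sqrt T+L_{\max}))$. The bound is uniform over demand distributions, including unbounded, discrete and identically zero ones.
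- We prove an $\Omega(d(\sqrt T+L))$ lower bound for a common lead time $L$.
- We bound the sensitivity of the optimal value to the demand distribution, with no dependence on the lead time and no use of convexity.

These results are statistical. Each episode of `PDSB` solves a dynamic program with a known demand distribution, whose size is exponential in $d$ and in the lead times.

### 1.4. Paper Organization

Section 2 gives the model and Section 3 discusses the literature. Section 4 presents the algorithm and its guarantee. Section 5 explains why the lead time enters additively, Section 6 proves the lower bound, and Section 7 concludes. The remaining proofs are in the appendix.

## 2. Problem Formulation

### 2.1. Notation

We write $x^+=\max\{x,0\}$ and $x\wedge y=\min\{x,y\}$. Superscripts on random quantities index items. A distribution $P$ on the nonnegative integers is identified with its distribution function $P(u)=\Pr(D\le u)$. The letter $C$ denotes an absolute constant that may change between occurrences.

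### 2.2. Learning Protocol

**Dynamics.** Item $i\in\{1,\dots,d\}$ has a known lead time $L_i\in\{0,\dots,L_{\max}\}$. The system starts with no stock and no outstanding orders. In period $t$ the seller orders $q_t\in\mathbb R_+^d$. The stock on hand and the leftover are
$$y^i_t=I^i_{t-1}+q^i_{t-L_i},\qquad I^i_t=(y^i_t-D^i_t)^+ .$$
She observes only the sales $y^i_t\wedge D^i_t$.

**Costs.** We measure each item in units that cost one per period to hold. With known penalties $p_i\ge0$ and a known Borel ordering cost $c$, the total cost is
$$\mathrm{Cost}=\sum_{t=1}^T\Big[c(q_t)+\sum_i\big(I^i_t+p_i(D^i_t-y^i_t)^+\big)\Big].$$

**Assumption 1.** The demands $D^i_t\ge0$ are mutually independent and are identically distributed in $t$, with means $\mu_i\le1$. The function $c$ is nondecreasing in each coordinate and $c(0)=0$. An integer $\kappa$ satisfies $\kappa\ge 2p_i+1$ for all $i$ and $c(q)\le\kappa(d+\|q\|_1)$ for all $q$.

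Any known bound on the means reduces to $\mu_i\le1$ by rescaling.

**Regret.** Let $\mathrm{OPT}$ be the infimum of $\mathbb E[\mathrm{Cost}]$ over all non-anticipatory policies that know the distributions and see past demands uncensored. The regret is $\mathrm{Reg}_T=\mathbb E[\mathrm{Cost}]-\mathrm{OPT}$.

Every delivered unit is either sold or left over at the end, so
$$\mathrm{Cost}=\sum_{i,t}p_iD^i_t-\sum_i p_i\sum_{t\le T-L_i}q^i_t+\sum_t c(q_t)+\sum_{i,t}I^i_t+\sum_ip_iI^i_T. \tag{1}$$
The first term does not depend on the policy. In the other terms, a unit earns its revenue when it is ordered and afterwards only incurs cost. This accounting makes the value function monotone in the stock.

## 3. Related Works

### 3.1. Lost Sales and Joint Replenishment with Known Demand

With linear costs, Morton (1969) bounds the optimal orders by marginal analysis, and Zipkin (2008) establishes $L^\natural$-convexity. Levi et al. (2008) charge holding costs to the order that causes them. Our one-unit perturbations belong to this tradition.

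Goldberg et al. (2016) and Xin and Goldberg (2016) show that constant orders are near-optimal for long lead times. We borrow their observation that deliveries within one lead time cannot react to the demand in that interval. We also use the projected inventory level of van Jaarsveld and Arts (2024) as a potential function.

Joint replenishment goes back to Balintfy (1964). Its optimal policies can be complicated even for two items (Ignall 1969).

### 3.2. Inventory Learning

The closest results are those of Yuan et al. (2021) and Chen et al. (2024) in Table 1. The latter also allows random supply and is computationally efficient. It reaches the optimal policy through the near-optimality of constant orders, which fails under setup costs.

Among recent papers, Zhang et al. (2025) exploit one-sided feedback within a given policy class, and Amiri et al. (2026) track base-stock policies under changing demand. Han et al. (2026) use biased sample-average approximation for episodic problems with censored demand.

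### 3.3. Reinforcement Learning

Tabular regret bounds (Jaksch et al. 2010) grow with the number of states, which here is exponential even after discretization. Wan et al. (2024) compete with the optimal policy in processes driven by exogenous noise, including lost-sales systems. Their setting has resets and finitely supported noise, and their bounds grow with the episode length and the effective dimension of the noise.

We use a differential form of the simulation lemma (Kearns and Singh 2002), and variance-sensitive confidence bounds in the spirit of Azar et al. (2017). Bonuses of order $\sqrt T/N$ appear, for a different purpose, in Simchi-Levi et al. (2022).

## 4. Pessimistic Demand with Stock Bonus Algorithm

### 4.1. Design Challenge: Errors Persist for a Lead Time

The usual optimistic approach plans against the largest plausible demand. It therefore orders too much, and a surplus unit can remain on the shelf for a whole lead time before a correction arrives. Bounding the regret by the estimation error times the worst-case slope of the value function then produces a factor $L$. Proposition 3 shows that the sensitivity can really be this large.

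### 4.2. Design Overview

`PDSB` plans against the *smallest* plausible demand. By monotonicity, the resulting policy earns at least its planned value in the true system. Pessimism alone would not explore, so the planner also receives a bonus for holding stock above rarely observed demand levels. The slope of this bonus stays below the holding cost, which preserves monotonicity.

Time is divided into episodes of about $\sqrt T$ periods. Each ends with a short pause in ordering, which lets its stock sell out before the deliveries of the next episode begin. The next episode does not wait for outstanding orders to arrive, so a change of policy does not cost a lead time.

### 4.3. Policy Construction

For a large absolute constant $C_0$, set
$$\iota=\lceil C_0\ln(2d\kappa T)\rceil,\quad \eta=T^{-2},\quad n=\lceil\sqrt T\rceil,\quad g=256\kappa\iota^2,\quad n_0=24n\iota .$$
An event is *rare* if its probability is at most $(2d\kappa T\iota)^C2^{-\iota}$. Every quantity that we bound on a rare event is at most $(2d\kappa T\iota)^C$ in absolute value. These constants $C$ do not depend on $C_0$. We fix $C_0$ so large that $\iota\ge\max\{128,2\ln n\}$ and a rare event contributes at most one to any such expectation.

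#### 4.3.1. Rounding

All orders are multiples of $\eta$. The seller tracks an integer system with the same orders, counted in units of $\eta$, and with demands $\lceil D^i_t/\eta\rceil$. If its leftover in period $t$ is $I$, the real leftover lies in $[\eta I,\eta(I+t)]$. Its sales can therefore be computed from the real sales.

In the algorithm and its analysis, quantities refer to the integer system unless we say otherwise. We write $F^\infty_i$ for its demand distribution. We write $\phi_i(A)$ for the probability that the demand for item $i$ over $4\kappa$ periods is at least $A$.

#### 4.3.2. Warm-Up

Let $A_{\max}$ be the least power of two that is at least $32\kappa/\eta$.

1. **Scales.** For $A=1,2,4,\dots,A_{\max}$, run $128\iota$ trials of $L_{\max}+4\kappa$ periods each. A trial starts by ordering $A$ units of every item whose scale is not yet set. It succeeds for an item if at least $A$ units are sold in the $4\kappa$ periods starting at delivery. If at most a $3/16$ fraction of the trials succeed, or if $A=A_{\max}$, set $A_i=A$. After the last level, wait $g$ periods.
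2. **Initial samples.** Put $B_i=2\iota^2A_i$. Items with $A_i=1$ are never ordered again, and the others are called *active*. Run $n_0$ cycles of $g$ periods, each starting with an order of $B_i$ units of every active item. Then wait $L_{\max}$ periods.

The warm-up has a deterministic length $T_0\le C(\iota^2L_{\max}+\kappa\iota^3n)$. We always have $\eta A_i\le64\kappa$ and $\eta B_i\le128\kappa\iota^2$.

#### 4.3.3. The Episode Problem

An episode starts empty. It may order $q_t^i\in\{0,\dots,A_i-1\}$ in its periods $1,\dots,n-g$, and nothing afterwards. The *window* of item $i$ consists of periods $L_i+1,\dots,L_i+n$.

Put $r(q)=\sum_ip_iq^i-c(\eta q)/\eta$. For independent demands with distributions $P=(P_i)$ and for bonus functions $b=(b_i)$, a policy $\pi$ has value
$$J^\pi(P,b)=\mathbb E\Big[\sum_{t=1}^{n-g}r(q_t)+\sum_i\sum_{t=L_i+1}^{L_i+n}\big(b_i(y^i_t)-I^i_t\big)\Big].$$
This is a finite Markov decision process whose state consists of the leftovers and the outstanding orders. Let $J(P,b)$ be its optimal value. An *optimal policy* always means a deterministic Markov policy obtained by backward induction, so it is optimal from every state.

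#### 4.3.4. Pessimistic Demand and Stock Bonus

For an active item $i$ and $0\le u<B_i$, let $N_i(u)$ be the number of past periods with $y^i_t>u$. In those periods the event $\{D^i_t\le u\}$ is observed, and we let $\hat F_i(u)$ be its frequency. With $\psi(x)=\arcsin\sqrt x$, define
$$G_i(u)=\min_{u\le v<B_i}\sin^2\Big(\frac\pi2\wedge\Big[\psi(\hat F_i(v))+\sqrt{\iota/N_i(v)}\Big]\Big),\qquad b_i(y)=\sum_{0\le u<y\wedge B_i}\frac{12n\iota}{N_i(u)}, \tag{2}$$
and set $G_i(u)=1$ for $u\ge B_i$. Then $G_i$ is a distribution function. The warm-up ensures $N_i(u)\ge n_0$, so the increments of $b_i$ lie in $[0,1/2]$. Inactive items play no role in the episode problem.

> **Algorithm 1 (`PDSB`).** Let $K=\lfloor(T-T_0-L_{\max})/n\rfloor$. If $K<1$, never order. Otherwise run the warm-up, and for $j=1,\dots,K$:
>
> 1. At the start of period $T_0+(j-1)n+1$, compute $G$ and $b$ from (2).
> 2. Compute an optimal policy for the episode problem $(G,b)$.
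> 3. Follow it for $n$ periods, feeding it the state generated by this episode's own orders.
>
> Place no orders after episode $K$.

An episode's own stock never exceeds the total stock, so its state can be computed from the sales.

### 4.4. Performance Analysis: Optimism from the Bonus

We first collect the statistical facts that we need.

**Lemma 1.** Outside a rare event, the following hold.

- **(E1)** $\phi_i(A_i)\le1/4$ for every item, and $\phi_i(A_i/2)\ge1/8$ for every active item.
- **(E2)** Every active item has demand at least $B_i$ in every $g$ consecutive periods.
- **(E3)** $|\psi(\hat F_i(u))-\psi(F^\infty_i(u))|\le\sqrt{\iota/N_i(u)}$ for every estimate used in (2).

Let $F_i$ be the distribution of the integer demand truncated at $B_i$. The next statement shows that little is lost by working in episodes.

**Proposition 1.** If $K\ge1$ and (E1) holds, then
$$\mathrm{OPT}\ge T\sum_ip_i\mu_i-\eta KJ(F,0)-Cd\kappa^2(Kg+T-Kn).$$

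The central step is that the bonus compensates for the pessimism.

**Proposition 2.** Suppose that (E1) holds and that the estimates at the start of an episode satisfy (E3). Then the policy $\pi$ of that episode satisfies
$$J^\pi(F^\infty,b)\ \ge\ J(G,b)\ \ge\ J(F,0)-C\kappa^3\iota^3\sum_iB_i .$$

The error term does not involve the lead times, and it does not grow in proportion to the episode length. Summing over episodes gives our main result.

**Theorem 1.** Under Assumption 1, `PDSB` satisfies
$$\mathrm{Reg}_T\le C\,d\,\kappa^4\ln^5(2d\kappa T)\,\big(\sqrt T+L_{\max}\big).$$

Lemma 1, Proposition 2, Proposition 1 and Theorem 1 are proved in Appendices A, D, E and F, respectively.

## 5. The Cost of a Surplus Unit

We first show that a small change in the demand can have a large effect.

**Proposition 3.** Let $d=1$, $c\equiv0$ and $p_1=1$. Let the lead time be $L\ge1$ and put $k=L+1$. If the demand is always 1, every period after the $L$-th can be run at zero cost. If instead the demand is 0 with probability $k^{-2}$ and 1 otherwise, every policy has expected cost at least $1/8$ in every block of $k$ periods.

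*Proof.* For the first claim, order one unit per period.

For the second, condition on everything before the block's first demand. This fixes the initial stock and all deliveries in the block. All $k$ demands equal 1 with probability at least $1/2$. If that scenario loses at least half a unit of sales, the expected cost is at least $1/4$.

Otherwise, a single zero demand at position $j$ leaves at least half a unit in each of the last $k-j+1$ periods. Each such scenario has probability at least $k^{-2}/2$. The expected cost is then at least $\sum_j(k-j+1)/(4k^2)\ge1/8$. ∎

Thus moving probability mass $k^{-2}$ changes the cost per period by order $k^{-1}$. In this example the sensitive demand levels have small variance, so they are easy to estimate. We now show that the same holds in general.

Call $(P,b)$ *admissible* if two conditions hold for each active item $i$: the sum of $4\kappa$ draws from $P_i$ is at least $A_i$ with probability at most $1/4$, and the increments of $b_i$ lie in $[0,1/2]$.

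Fix an admissible pair, an optimal policy and one active item. Drop the item's index and shift the clock so that its window is $1,\dots,n$. Let $W_t(z)$ be the optimal value-to-go just after the demand of period $t$, including that period's holding costs, when the item's leftover is $z$ and the rest of the state is as realized. Define
$$\Lambda_t(u)=W_t(y_t-u-1)-W_t(y_t-u),\qquad 0\le u<y_t .$$
This is the loss caused by a demand of $u$ rather than $u+1$. Since the items are independent, $(y_t,\Lambda_t)$ is independent of $D_t$.

**Proposition 4.** If the item's demand distribution $P$ is supported on $\{0,\dots,B\}$, then
$$\mathbb E\sum_{t=1}^n\sum_{u<y_t}P(u)\big(1-P(u)\big)\Lambda_t(u)^2\le C\kappa^3\iota^3Bn .$$

The proof, in Appendices B and C, has three steps.

1. An optimal policy never orders a unit that costs more to hold than it earns. Hence the expected time to the next stock-out is $O(\kappa)$.
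2. Deliveries cannot react to recent demand, so frequent stock-outs turn demand fluctuations into lost sales.
3. These lost sales give the stock a downward drift proportional to the dispersion of the demand. A surplus unit therefore disappears quickly whenever the demand is hard to estimate.

## 6. A Matching Lower Bound

**Theorem 2.** Let $p_i=1$ and $L_i=L$ for all $i$, let $c(q)=\frac34|\{i:q^i>0\}|$, and let $T\ge2L+2$. For every algorithm there are demand distributions on $\{1/2,1\}$ for which $\mathrm{Reg}_T\ge d(\sqrt T+L)/2048$.

*Proof.* The cost separates over items. Define an item's *saving* as its cost under never ordering minus its actual cost. The saving equals the sales, minus the leftovers, minus $3/4$ per order.

Total sales are at most total deliveries, and a delivery $a$ leaves at least $(a-D)^+$ in its own period. The expected saving is therefore at most $(\mu_i-3/4)\mathbb E Z$, where $Z$ counts the item's orders in periods $1,\dots,T-L$. Ordering one unit every other period saves exactly $\mu_i-3/4$ per order in expectation, and this can be done $\lfloor(T-L)/2\rfloor\ge T/4$ times.

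Let $\mu_i=3/4\pm\epsilon$ with independent uniform signs. Fix an item and the signs of all other items.

First take $\epsilon=1/(64\sqrt T)$. The item's regrets under its two signs add up to at least $\epsilon(T/4-\mathbb E_+Z+\mathbb E_-Z)$. The Kullback–Leibler divergence per period is at most $128\epsilon^2$, so Pinsker's inequality gives $\mathbb E_+Z-\mathbb E_-Z\le T/8$. Averaged over all signs, the total regret is at least $d\sqrt T/1024$.

Next take $\epsilon=1/4$, so that the demand is always 1 or always $1/2$. In the first case, ordering one unit per period saves $(T-L)/4$, and each period up to $T-L$ without an order forfeits $1/4$. In the second case, each order loses at least $1/4$. The first $L+1$ decisions precede any sale, so their law is the same in both cases. Averaged over all signs, the total regret is at least $d(L+1)/8$.

The larger of the two bounds gives the claim. ∎

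## 7. Conclusion

For fixed cost parameters, the minimax regret of joint replenishment with lost sales, censored demand and lead time $L\le T/2-1$ is $d(\sqrt T+L)$ up to logarithmic factors. Neither convexity nor a structural description of the optimal policy is needed. We have not optimized the powers of $\kappa$ or of the logarithm. Correlated items, hard order constraints and efficient planning are not covered by our results.

# Appendix

## A. Proof of Lemma 1

**(E1).** At least $A$ units are on hand when a trial's order arrives. The trial therefore succeeds exactly when the demand over its $4\kappa$ periods is at least $A$. By Hoeffding's inequality, each success frequency is within $1/16$ of $\phi_i(A)$, except with probability $2e^{-\iota}$. The mean integer demand is at most $2/\eta$, so Markov's inequality gives $\phi_i(A_{\max})\le1/4$.

**(E2).** Fix $A$ with $\phi_i(A/2)\ge1/8$. Split $g$ periods into $64\iota^2$ groups of length $4\kappa$. By the Chernoff bound, at least $4\iota^2$ groups have demand at least $A/2$, except with probability $e^{-\iota^2}$. Take a union bound over items, over $A$ and over starting periods.

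**(E3).** The event $\{y^i_t>u\}$ is determined before $D^i_t$ is drawn. The indicators observed at level $u$ are therefore i.i.d. Bernoulli with mean $x=F_i^\infty(u)$. The average $\hat x$ of the first $N$ of them satisfies $\mathrm{kl}(\hat x,x)\le\iota/N$, except with probability $2e^{-\iota}$. By Jensen's inequality,
$$\mathrm{kl}(\hat x,x)\ge-2\ln\Big(\sqrt{\hat xx}+\sqrt{(1-\hat x)(1-x)}\Big)=-2\ln\cos\big(\psi(\hat x)-\psi(x)\big)\ge\big(\psi(\hat x)-\psi(x)\big)^2 .$$
Take a union bound over $i$, over $u<2\iota^2A_{\max}$ and over $N\le T$. ∎

## B. Properties of Optimal Episode Policies

We use the conventions of Section 5, and write $L$ for the item's lead time and $a_t$ for its delivery in period $t$. For $t\le0$ we set $a_t=y_t=I_t=0$ and use independent dummy demands where needed.

Let $\mathcal F_t$ be generated by the demands of all items through period $t$. Put $\mathcal G_t=\mathcal F_{t-L-1}$, the information available when $a_t$ is ordered. We use two durations, both defined to be zero for $t>n$.

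- $\tau_t$ is the number of consecutive periods $s=t,t+1,\dots,n$, counted from $t$, with $I_s>0$.
- $\tau^0_t\le\tau_t$ is the same count when all deliveries after period $t$ are cancelled.

**Lemma 2.** For every $t\le n$:

(a) $\mathbb E[\tau^0_t\mid\mathcal G_t]\le\kappa$ and $\mathbb E[\tau_t\mid\mathcal G_t]\le2\kappa$.

(b) $\Pr(y_t\ge A\mid\mathcal G_t)\le1/2$.

(c) $\Pr(y_t\ge B)\le(\iota+1)2^{-\iota}$.

Parts (b) and (c) also hold if the policy is run on stochastically larger demand distributions.

*Proof.* **Periods with a delivery.** Consider any state in which the policy orders $a_t\ge1$. Order one unit fewer, and afterwards place the orders that the original policy would have placed on the same demands.

Since $c$ is nondecreasing, $r$ falls by at most $p$. The leftover falls by one in exactly $\tau_t$ periods. The stock on hand falls by one in at most $\tau_t+1$ periods. Optimality gives $\mathbb E[\tau_t-(\tau_t+1)/2\mid\text{state}]\le p$, and hence
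$$\mathbb E[\tau_t\mid\text{state}]\le 2p+1\le\kappa. \tag{3}$$
Here $t\le n-g$, so $\tau_t<4\kappa$ implies $y_t\le D_t+\dots+D_{t+4\kappa-1}$. Markov's inequality and admissibility give $\Pr(y_t\ge A\mid\text{state})\le1/4+1/4$.

**Periods without a delivery.** Unrolling the dynamics gives
$$y_t=\max_{0\le j\le L}\big(x_{t,j}-D_{t-1}-\dots-D_{t-j}\big), \tag{4}$$
where $x_{t,j}=a_{t-j}+\dots+a_t$ for $j<L$, and $x_{t,L}=I_{t-L-1}+a_{t-L}+\dots+a_t$. The vector $x_t$ is $\mathcal G_t$-measurable, and the demands in (4) are independent of $\mathcal G_t$.

If $a_t=0$, then $x_t\le x_{t-1}$ coordinatewise. The law of $y_t$ given $\mathcal G_t$ is then stochastically smaller than the law of $y_{t-1}$ given $\mathcal G_{t-1}$. The duration $\tau^0_t$ is nondecreasing in $y_t$ and in the remaining length of the window. Induction on $t$ now proves (b) and the first part of (a). Larger demands only decrease (4), so the same induction proves (b) for larger distributions.

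For the second part of (a), let $t'$ be the first period after $t$ with a delivery, or $n+1$ if there is none. Then $\tau_t\le\tau^0_t+\tau_{t'}$. Since $\{t'=s\}\in\mathcal G_s$, inequality (3) gives $\mathbb E[\tau_{t'}\mid\mathcal G_t]\le\kappa$.

**Part (c).** We use only (b) and $a_s<A$. For $t-L\le v\le t$, let
$$M_{t,v}=\max_{t-L\le j\le v}\Big(\sum_{s=j}^va_s-\sum_{s=j}^{v-1}D_s\Big)\le y_v .$$
The deliveries in $M_{t,v}$ are $\mathcal G_v$-measurable, and its demands are independent of $\mathcal G_t\supseteq\mathcal G_v$. Therefore $\Pr(M_{t,v}\ge A\mid\mathcal G_t)=\Pr(M_{t,v}\ge A\mid\mathcal G_v)\le1/2$.

Given $\mathcal G_t$, the variable $M_{t,t}$ is the maximum of a walk run backward from $j=t$. Its starting value and its independent increments are at most $A$. Suppose the walk first exceeds $z\ge0$ at index $v$. Its value there is at most $z+A$. It can then exceed $z+2A$ only if $M_{t,v}\ge A$, an event that involves only demands not yet used by the walk. Hence $\Pr(M_{t,t}>z+2A)\le\frac12\Pr(M_{t,t}>z)$, and so $\Pr(M_{t,t}>2A\iota)\le2^{-\iota}$.

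By (4), $y_t\le M_{t,t}+y_{t-L-1}$. Consider the times $s=t-j(L+1)$ for $0\le j<\iota$. By (b), the probability that $y_s\ge A$ at all of them is at most $2^{-\iota}$. If $y_s<A$ at one of them and $M_{s,s}\le2A\iota$ at all of them, then $y_t<A+2A\iota(\iota-1)\le B$. ∎

**Lemma 3.** The optimal value-to-go is nonincreasing in the item's leftover, and $0\le\Lambda_t(u)\le n$. Moreover, with $\bar\tau_t=\tau_t\wedge(L+1)$,
$$\Lambda_t(u)\le2\kappa+\mathbb E[\bar\tau_t\mid\mathcal F_t]\qquad\text{whenever } D_t\le u<y_t .$$

*Proof.* Compare two systems with leftovers $z$ and $z-1$ that place the same orders. Suppose their leftovers differ for $\ell\le n$ periods. The first system pays $\ell$ more in holding cost, and it receives between $0$ and $\ell/2$ more in bonus. Letting each system in turn copy the other's optimal orders proves the first sentence.

For the last claim, put $z=y_t-u$. Let the system with leftover $z$ copy the other's optimal orders, except that it reduces the next positive order of the item by one unit. This lowers $r$ by at most $p$.

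Before the reduced order arrives, the extra unit is held for at most $\ell(z)$ periods. Here $\ell(z)$ counts the consecutive periods of the window, from $t$, with positive leftover if no new orders are placed. When the reduced order arrives, the copying system either coincides with the other or has one unit fewer. In the latter case it loses at most a further $1/2$, by the calculation leading to (3). Hence
$$\Lambda_t(u)\le\kappa+\mathbb E[\ell(z)\mid\mathcal F_t].$$

If $D_t\le u$, then $z\le I_t$. The deliveries through period $t+L$ have already been ordered, so $\ell(z)\le\ell(I_t)\le\bar\tau_t+\tau^0_{t+L+1}$. Since $\mathcal G_{t+L+1}=\mathcal F_t$, Lemma 2(a) completes the proof. ∎

## C. Proof of Proposition 4

For independent $D,D'\sim P$, define
$$f(u)=\mathbb E(D-u)^+=\sum_{v\ge u}(1-P(v)),\qquad \omega=\mathbb Ef(D)=\tfrac12\mathbb E|D-D'| .$$
Then $f\le B$ and $\mathrm{Var}(D)=\frac12\mathbb E(D-D')^2\le B\omega$. Put $H=26000\,\kappa^2\iota^3B$.

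**Lemma 4.** Outside a rare event, $\omega\bar\tau_t\le H$ for all $t\le n$.

### C.1. Proof of Lemma 4

If $\omega\le2B/n$, the claim follows from $\bar\tau_t\le n$. Assume therefore that $\omega>2B/n$.

**Choosing a block length.** Let $u$ maximize $P(u)f(u)$, and call the maximum $\delta$. Since $\Pr(P(D)\le v)\le v$,
$$\omega\le\mathbb E\big[B\wedge(\delta/P(D))\big]\le\int_0^1\big(B\wedge(\delta/v)\big)\,dv\le B/n+\delta\ln n .$$
Thus $\omega\le2\delta\ln n\le\iota\delta$. With $k=\lceil4\kappa/P(u)\rceil\le5\kappa/P(u)$, we obtain
$$f(u)/k\ge\omega/(5\kappa\iota). \tag{5}$$
If $k>L+1$, then $\omega\bar\tau_t\le\omega k\le5\kappa\iota B$ and we are done. Assume from now on that $k\le L+1$.

**Every block loses sales.** Let $X_s=(D_s-y_s)^+$, and fix a block $t,\dots,t+k-1$ inside the window. Its deliveries are $\mathcal F_{t-1}$-measurable because $k\le L+1$. Put
$$Z=u-y_t+\max_{t\le j<t+k}\sum_{s=t+1}^j(D_s-a_s).$$
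The demand $D_t$ is independent of $(Z,\mathcal F_{t-1})$. The lost sales in the block total $(Z+D_t-u)^+$.

If $Z<0$ and $D_t\le u$, the leftover is positive throughout the block, so $\tau_t\ge k$. By Lemma 2(a),
$$P(u)\Pr(Z<0\mid\mathcal G_t)\le2\kappa/k\le P(u)/2 .$$
On $\{Z\ge0\}$ the lost sales are at least $(D_t-u)^+$. With the sum taken over the block, it follows that
$$\mathbb E\Big[B\wedge\sum_sX_s\Bigm|\mathcal G_t\Big]\ge f(u)/2. \tag{6}$$

**Passing to forecasts.** Let $\bar X_s=\mathbb E[X_s\mid\mathcal G_s]$ and $Y=B\wedge\sum_s\bar X_s$, again summing over the block. Let $\nu$ be the first period of the block at which the partial sum of the $\bar X_s$ exceeds $B$, with $\nu=\infty$ if there is none. Then
$$B\wedge\sum_sX_s\le\sum_{s<\nu}X_s+B\,\mathbf 1\{\nu<\infty\}.$$
Since $\{s<\nu\}\in\mathcal G_s$, replacing $X_s$ by $\bar X_s$ on the right preserves the conditional expectation given $\mathcal G_t$. After this replacement the right side is at most $2Y$. By (6), $\mathbb E[Y\mid\mathcal G_t]\ge f(u)/4$.

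The variable $Y$ lies in $[0,B]$ and is $\mathcal G_{t+k-1}$-measurable. Using $e^{-x}\le1-x/2$ on $[0,1]$ gives $\mathbb E[e^{-Y/B}\mid\mathcal G_t]\le e^{-f(u)/(8B)}$.

Now fix an interval $[t_1,t_2]$ of $w$ periods in the window. It contains $\lfloor w/k\rfloor$ disjoint blocks. By the exponential Markov inequality and (5), except with probability $e^{-\iota}$,
$$\sum_{s=t_1}^{t_2}\bar X_s\ge\Big\lfloor\frac wk\Big\rfloor\frac{f(u)}8-B\iota\ge\frac{w\omega}{40\kappa\iota}-2B\iota. \tag{7}$$

**The downward drift.** Let $m=\mathbb ED$, $\bar I_s=\mathbb E[I_s\mid\mathcal G_s]$ and $\zeta_s=\mathbb E[I_{s-1}\mid\mathcal G_s]-\bar I_{s-1}$. Conditioning $I_s=I_{s-1}+a_s-D_s+X_s$ on $\mathcal G_s$ gives
$$\bar I_s=\bar I_{s-1}+\zeta_s+a_s-m+\bar X_s .$$
Summing over $[t_1,t_2]$ and using $\bar I_{t_1-1}\ge0$,
$$\sum_s(a_s-D_s)\le\bar I_{t_2}+\sum_s(-\zeta_s)+\sum_s(m-D_s)-\sum_s\bar X_s. \tag{8}$$

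The deliveries through period $s-1$ are $\mathcal G_{s-1}$-measurable. Given $\mathcal G_{s-1}$, the variable $\zeta_s$ is therefore a centered 1-Lipschitz function of the item's own demand $D_{s-L-1}$. Both $-\zeta_s$ and $m-D_s$ are thus martingale differences, each in its own filtration. They are bounded by $B$ and have conditional variance at most $B\omega$.

Using $e^x\le1+x+x^2$ for $|x|\le1$, a sum of $w$ such differences exceeds $\epsilon w\omega+B\iota/\epsilon$ with probability at most $e^{-\iota}$, for any $\epsilon\in(0,1]$. We take $\epsilon=1/(160\kappa\iota)$.

Jensen's inequality and Lemma 2(c) give $\mathbb E(\bar I_{t_2}-B)^+\le nA(\iota+1)2^{-\iota}$, so the event $\bar I_{t_2}>2B$ is rare. Insert these bounds and (7) into (8), and take a union bound over intervals. Outside a rare event, every interval satisfies
$$\sum_{s=t_1}^{t_2}(a_s-D_s)\le324\kappa\iota^2B-\frac{w\omega}{80\kappa\iota}.$$
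For a maximal run of periods with positive leftover, the left side equals $I_{t_2}>0$. Every such run therefore has $w\omega\le H$. ∎

### C.2. Completing the Proof

By the independence of $D_t$ from $(y_t,\Lambda_t)$, followed by Lemma 3 and Jensen's inequality,
$$\begin{aligned}\mathbb E\sum_{u<y_t}P(u)(1-P(u))\Lambda_t(u)^2&=\mathbb E\sum_{D_t\le u<y_t}(1-P(u))\Lambda_t(u)^2\\&\le\mathbb E\big[f(D_t)(2\kappa+\bar\tau_t)^2\big]\le8\kappa^2B+2\,\mathbb E\big[f(D_t)\bar\tau_t^2\big].\end{aligned}$$
If $\omega=0$, the last term vanishes. Otherwise let $w=n\wedge\lfloor H/\omega\rfloor$.

By Lemma 4, outside a rare event, $\bar\tau_t\le w$ for all $t$. Also $\mathbb Ee^{f(D)/B}\le e^{2\omega/B}$. Hence, outside a rare event, every sum of $f(D_t)$ over at most $w$ consecutive periods is at most $2w\omega+B\iota\le3H$.

For $t\le s<t+\bar\tau_t$ we have $\tau_s\ge\bar\tau_t-(s-t)$, so $\bar\tau_t^2\le2\sum_{s=t}^{t+\bar\tau_t-1}\tau_s$. Exchanging the order of summation, outside the rare events,
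$$\sum_tf(D_t)\bar\tau_t^2\le2\sum_s\tau_s\sum_{\max\{0,s-w\}<t\le s}f(D_t)\le6H\sum_s\tau_s .$$
By Lemma 2(a), the right side has expectation at most $12\kappa Hn$. ∎

## D. Proof of Proposition 2

Put $\rho_i(u)=2\sqrt{\iota/N_i(u)}$. By (E3) and the monotonicity of $F_i$,
$$F_i(u)\le G_i(u),\qquad\psi(G_i(u))-\psi(F_i(u))\le\rho_i(u)\qquad(u<B_i). \tag{9}$$
In particular, $G_i$ is stochastically smaller than $F_i$, which is stochastically smaller than $F_i^\infty$.

**The first inequality.** By Lemma 3, the optimal value-to-go for $(G,b)$ is nonincreasing in every item's leftover. Its expectation over one period's demands is therefore at least as large under $F^\infty$ as under $G$. Backward induction gives $J^\pi(F^\infty,b)\ge J(G,b)$.

**The second inequality.** For $\theta\in[0,1]$, let $P_{\theta,i}=(1-\theta)F_i+\theta G_i$ and $\Phi(\theta)=J(P_\theta,\theta b)$. By (E1), every pair $(P_\theta,\theta b)$ is admissible.

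The function $\Phi$ is the maximum of finitely many polynomials, one for each deterministic Markov policy. It is therefore continuous and piecewise polynomial. At an interior point of differentiability, $\Phi'(\theta)$ equals the derivative of the polynomial of a policy that is optimal at $\theta$.

For one item, with the other items' demands held fixed, summation by parts gives
$$\mathbb E_{D\sim P}W_t\big((y_t-D)^+\big)=W_t(0)-\sum_{u<y_t}P(u)\Lambda_t(u).$$
Differentiating one period and one item at a time, we obtain
$$\Phi'(\theta)=\sum_i\mathbb E\sum_t\Big[b_i(y_t^i)-\sum_{u<y^i_t\wedge B_i}\big(G_i(u)-F_i(u)\big)\Lambda^i_t(u)\Big]. \tag{10}$$
Here $t$ ranges over the window of item $i$, and the expectation is under $P_\theta$ and its optimal policy.

Drop the index $i$ and the argument $u$. The derivative of $\sin^2\alpha$ is $\sin2\alpha$, which is 2-Lipschitz and equals $2\sqrt{x(1-x)}$ at $\alpha=\psi(x)$. Since $P_\theta$ lies between $F$ and $G$, (9) gives
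$$G-F\le2\rho\sqrt{P_\theta(1-P_\theta)}+2\rho^2 .$$
Using $0\le\Lambda_t\le n$ and $2xy\le nx^2+y^2/n$,
$$(G-F)\Lambda_t\le3n\rho^2+\frac{P_\theta(1-P_\theta)\Lambda_t^2}{n}.$$
The term $3n\rho^2=12n\iota/N(u)$ is exactly the increment of the bonus, so it cancels in (10). Proposition 4 bounds the remaining term and gives $\Phi'(\theta)\ge-C\kappa^3\iota^3\sum_iB_i$. Integrating over $[0,1]$ finishes the proof. ∎

## E. Proof of Proposition 1

Fix scales satisfying (E1). Take any policy for the original system with finite expected cost. We modify it in four steps, keeping all other orders as the same functions of the demand history.

**Step 1.** Cancel all orders that arrive after period $T-4\kappa$. Ordering and holding costs do not rise, and the expected penalty rises by at most $4d\kappa^2$. By (1), the new expected cost is at least $T\sum_ip_i\mu_i-\mathbb E\Pi$, where
$$\Pi=\sum_t\Big(\sum_ip_iq^i_t-c(q_t)\Big)-\sum_{i,t}I^i_t .$$

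**Step 2.** Round orders down and demands up to multiples of $\eta$. Neither $c$ nor the leftovers rise, and the revenue falls by at most $d\kappa T\eta$. In integer units the objective is now $\eta\Pi'$, where $\Pi'=\sum_tr(q_t)-\sum_{i,t}I^i_t$.

**Step 3.** One order at a time, reduce $q^i_t$ to $q^i_t\wedge(A_i-1)$, and let $e$ be the reduction. With probability at least $3/4$, independently of $e$, the demand over the $4\kappa$ periods starting at delivery is below $A_i$. In that case the leftover falls by $e$ in each of those periods. Leftovers never rise. Thus $\mathbb E\Pi'$ changes by at least $(3\kappa-p_i)\mathbb Ee\ge0$.

**Step 4.** Consider the $K$ blocks of ordering periods used by Algorithm 1. The orders in the first $n-g$ periods of a block form a feasible randomized policy for the episode problem. In each window, the leftover is at least the leftover generated by those orders alone. The windows of an item are disjoint. In each of the other $Kg+T-Kn$ ordering periods, $r(q_t)\le\kappa\sum_iA_i$. Hence
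$$\mathbb E\Pi'\le KJ(F^\infty,0)+(Kg+T-Kn)\,\kappa\sum_iA_i .$$

Finally, run the optimal policy for $(F^\infty,0)$ on the truncated demands. The trajectory is unchanged as long as every $y_t^i$ stays below $B_i$, and by Lemma 2(c) the contrary is rare. Therefore $J(F^\infty,0)\le J(F,0)+1$. Combining the steps with $\eta A_i\le64\kappa$ proves the proposition. ∎

## F. Proof of Theorem 1

If $K<1$, the regret is at most $d\kappa T\le d\kappa(T_0+L_{\max}+n)$, which satisfies the bound. Assume $K\ge1$. Then $n>g$, since otherwise $T_0\ge n_0g\ge n^2\ge T$.

**Episodes do not interact.** The first stage of the warm-up orders at most $256\iota A_i\le B_i$ units of item $i$. By (E2), the stock of an active item from that stage, and from each sampling cycle, sells out before the next delivery.

Apply Lemma 2(c) conditionally on the start of an episode, with the larger distributions $F^\infty$. Outside a rare event, the episode's own stock stays below $B_i$. By (E2), it then sells out in the last $g$ periods of its window. Thus, outside a rare event, the total stock of an active item in each window equals the episode's own stock, and its final leftover is zero.

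**The cost of the algorithm.** Let $\Pi_j$ be the realized objective of episode $j$ without the bonus, and let $\beta_j$ be its realized bonus. Outside a rare event, the ordering and holding costs caused by the warm-up are at most $Cd\kappa^2\iota^2T_0$. Rounding and the stock of inactive items add at most $Cd\kappa\iota$. By (1),
$$\mathbb E[\mathrm{Cost}]\le T\sum_ip_i\mu_i-\eta\sum_j\mathbb E\Pi_j+Cd\kappa^2\iota^2T_0. \tag{11}$$
The demands that an episode faces are independent of the data used to plan it. Proposition 2 therefore gives
$$\mathbb E[\Pi_j+\beta_j]\ge\mathbb E\Big[J(F,0)-C\kappa^3\iota^3\sum_iB_i\Big]. \tag{12}$$

**The total bonus.** Fix an active item $i$ and a level $u<B_i$. Consider the $m$-th period, over all windows, in which the episode's stock exceeds $u$. That episode was planned at most $n+L_i$ periods earlier, so it used a count $N_i(u)\ge n_0+(m-n-L_i)^+$. Level $u$ therefore contributes at most $(n+L_i)/2+12n\iota(1+\ln T)$ in total. Summing over levels and items,
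$$\eta\sum_j\beta_j\le Cd\kappa\iota^2\big(n\iota^2+L_{\max}\big). \tag{13}$$

**Summing up.** Combining (11), (12), (13) and Proposition 1,
$$\mathrm{Reg}_T\le Cd\Big[\kappa^2\iota^2T_0+\kappa^2(Kg+T-Kn)+\kappa^4\iota^5K+\kappa\iota^2(n\iota^2+L_{\max})\Big].$$
We have $K\le\sqrt T$, $n\le2\sqrt T$, $T-Kn\le T_0+L_{\max}+n$ and $T_0\le C(\iota^2L_{\max}+\kappa\iota^3n)$. The right side is therefore at most $Cd\kappa^4\iota^5(\sqrt T+L_{\max})$. ∎
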